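# Every continuous piecewise affine map on a polytope is, up to affine maps, a projection on the intersection of one hyperplane and a box

Claude

*Autonomous unpublished manuscript*

**Abstract** The projection of a point on the intersection of some hyperplanes and a box is a continuous piecewise affine function of that point. We ask how many hyperplanes are needed to obtain every continuous piecewise affine map, when affine maps may be applied before and after the projection. We prove that one is enough, for any finite number of inputs, outputs and pieces. Every such map on a polytope is represented exactly by a single projection on a capped simplex $\{x\in[0,1]^n:\sum_i x_i=k\}$. On unbounded convex polyhedra, the same holds for the nonnegative orthant cut by one hyperplane with coefficients $\pm1$. Without the hyperplane, the statement is false already for two inputs. The dimension $n$ depends on the map, and we give no bound on it.

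**Keywords** Orthogonal projections · Separable quadratic programming · Parametric programming · Piecewise affine maps · Capped simplex

**Mathematics Subject Classification** 90C20 · 90C31 · 52B11

## 1 Introduction

Projections on a box cut by a few hyperplanes are among the easiest quadratic programs. With one hyperplane they take linear time [see Brucker (1984) and Maculan et al. (2003)], and this remains true for any fixed number of hyperplanes [see Megiddo and Tamir (1993)]. Santiago et al. (2019) solve the case of two hyperplanes by following the zero level set of the residual of the first constraint. They show that this set is described by continuous piecewise affine functions. Since only one scalar equation couples the variables, one might expect the maps arising in this way to be very special.

In this work, we show that they are as general as possible. For every continuous piecewise affine map $f$ from a polytope $\Omega\subset\mathbb R^p$ to $\mathbb R^q$, there are integers $n,k$ and affine maps $T_1,T_2$ such that
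$$f=T_2\circ\operatorname{proj}_Q\circ\,T_1\ \text{ on }\Omega,\qquad Q=\Big\{x\in[0,1]^n:\sum_i x_i=k\Big\}.$$
Thus a single Lagrangian multiplier serves all $q$ outputs at once.

Hempel et al. (2013, 2015) proved that continuous piecewise affine maps are linear images of solutions of parametric linear and quadratic programs. In their constructions, the number of general constraints grows with the number of pieces. Amos and Kolter (2017) represented coordinatewise piecewise affine maps by quadratic programs. They also showed that such programs express functions that one hidden layer of a ReLU network cannot.

A ReLU layer is a projection on an orthant, so the closest results concern the depth of these networks. One hidden layer is not enough [see Mukherjee and Basu (2017)]. After the logarithmic bounds of Arora et al. (2018) and Rueß et al. (2026), Brunck et al. (2026) proved that two are enough; see also Zimmermann (2026). That theorem uses two successive projections, whereas ours uses one projection and one equality constraint. Our proof does not use it. To our knowledge, no exact representation by one projection with a bounded number of constraints besides the box has been published.

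Our approach is to design the level set of the residual so that each component of $f$, lifted to this set, is a linear combination of positive parts of linear functions. We encode these combinations by formal exponential sums. The sums are constructed one stratum of $f$ at a time, and the level set is bent repeatedly so that the construction can continue.

Section 2 states the problem. Section 3 contains the construction and the main result, Theorem 11. Section 4 gives an example in $\mathbb R^4$, and Sect. 5 an application to parametric quadratic programs. Section 6 lists open questions.

Throughout, $t_+=\max\{t,0\}$, and piecewise affine maps have finitely many polyhedral pieces.

## 2 The problem

Given $\overline x,a\in\mathbb R^n$, $b\in\mathbb R$ and $d_i\in(0,+\infty]$, consider
$$(P):\quad\min\Big\{\tfrac12\sum_i(x_i-\overline x_i)^2\ :\ \sum_i a_ix_i=b,\ \ 0\le x_i\le d_i\ \ \forall i\Big\}.$$

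**Lemma 1** *Let $x_i(\alpha)=\max\{0,\min\{\overline x_i-\alpha a_i,d_i\}\}$. If $\sum_ia_ix_i(\alpha)=b$, then $x(\alpha)$ solves $(P)$.*

*Proof* The point $x(\alpha)$ is feasible, and it minimizes $\frac12\|x-\overline x\|^2+\alpha(a^Tx-b)$ over the box. □

We say that a polyhedron $Q$ *represents* $f:\Omega\to\mathbb R^q$ if $f=T_2\circ\operatorname{proj}_Q\circ\,T_1$ on $\Omega$ for some affine maps $T_1,T_2$. We seek the least number of hyperplanes by which boxes must be cut to represent all continuous piecewise affine maps. The following known fact [see Mukherjee and Basu (2017)] shows that this number is not zero.

**Lemma 2** *No box represents $\max\{0,y_1,y_2\}$ on $[-1,1]^2$.*

*Proof* A function represented by a box is an affine function plus a combination of terms $|g_i|$, where the $g_i$ are affine and have distinct zero lines. Its points of nondifferentiability form a union of whole lines. For the given function, they form three rays in nonparallel directions. □

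## 3 A representation with one hyperplane

We first treat positively homogeneous maps with rational coefficients. The general case is reduced to this one in the proof of Theorem 11.

### 3.1 Basic results

Let $\Theta=\mathbb R^M$ and $V=\Theta\times\mathbb R$, with points $(\theta,\alpha)$, and let $D=M+1$. A *form* is a linear function with rational coefficients. For a form $z$ on $V$, put $\dot z=z(0,1)$. We call $z$ *vertical* if $\dot z=0$.

Fix finitely many forms on $\Theta$. Their sign patterns partition $\Theta$ into relatively open convex cones, called *strata*. Write $\sigma\le\rho$ if $\sigma\subseteq\operatorname{cl}\rho$. The least stratum $\sigma_0$ is a linear subspace. The letters $S,S'$ always denote nonempty closed unions of strata.

#### 3.1.1 Properties of residuals

A *residual* is a function
$$\varphi=z_0+\sum_{i\ge1}(z_i)_+,\qquad \dot z_0<0,\quad \dot z_i\le0, \tag{1}$$
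with finitely many forms $z_i$, such that the convex polyhedral cone $C=\{\varphi\le0\}$ contains no line. Since $\varphi$ decreases in $\alpha$ at a rate of at least $|\dot z_0|$, the cone $C$ is the epigraph of a convex function $\psi$ on $\Theta$. Its boundary is the level set
$$\Sigma=\{\varphi=0\}=\{(\theta,\psi(\theta)):\theta\in\Theta\}.$$
For $Y\subseteq\Theta$, let $\hat Y$ be the part of $\Sigma$ over $Y$.

The projections on $\Theta$ of the proper faces of $C$ are called *faces*, and those of its facets are called *cells*. On the cell $X_j$, the function $\psi$ equals a form $\psi_j$. We call $u_j=\alpha-\psi_j$ the *normal* of that cell, and we put $\operatorname{St}(\tau)=\{j:X_j\supseteq\tau\}$.

The nonzero vertical forms in (1) divide $\Theta$ into closed chambers. We say that $\varphi$ is *adapted* if the strata meeting any one chamber form a chain. A *shield* for $S$ is a polyhedral cone $N\subseteq C$ with $(0,1)\in N$ and $N\cap\Sigma=\hat S$. Shields mark the part of $\Sigma$ that must no longer move.

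**Lemma 3** *Let $\varphi$ be adapted and let $\tau$ be a face.*

1. *No $z_i$ with $i\ge1$ takes both signs on $\hat\tau$.*
2. *The strata meeting $\tau$ form a chain. The set $\tau\cap S$ is a face, and its relative interior lies in the largest stratum of $S$ meeting $\tau$.*
3. *If $N$ is a shield for $S\subseteq S'$, then $\operatorname{cone}(N\cup\hat S')$ is a shield for $S'$.*

*Proof* The convex functions $(z_i)_+$ have a linear sum on $\hat\tau$, so each is linear there. This proves Assertion 1. It also places each cell, and hence $\tau$, in a chamber.

Let $\kappa$ be the largest stratum meeting $\tau$, and let $\sigma$ be the largest one in $S$. Then $\tau\subseteq\operatorname{cl}\kappa$ and $\tau\cap S=\tau\cap\operatorname{cl}\sigma$. Since $\operatorname{cl}\sigma$ is a face of the cone $\operatorname{cl}\kappa$, Assertion 2 follows.

Finally, suppose that a sum of points of $N\cup\hat S'$ lies in a facet $\hat X_j$. Then all summands lie in this facet, hence in the convex cone $\hat X_j\cap\hat S'$, and so does their sum. □

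Let $N$ be a shield for $S$. A *cut* $\varphi'$ of an adapted residual $\varphi$ is obtained by adding finitely many terms $\zeta_+$, where each form $\zeta$ is nonpositive on $N$.

**Lemma 4** *A cut $\varphi'$ is an adapted residual with $\psi'\ge\psi$. It has the same lifted faces over $S$, and $N$ remains a shield.*

*Suppose also that the added forms are negative on the relative interior of $\hat\tau_0$, for a face $\tau_0\subseteq S$. Then the faces $\tau$ of $\varphi$ with $\tau\cap S=\tau_0$ correspond bijectively to those of $\varphi'$. Corresponding faces lie in cells with the same normals and meet the same strata. Their intersections with each stratum have the same linear span.*

*Proof* We have $N\subseteq C'\subseteq C$ and $\varphi'=\varphi$ on $N$. Also, $\dot\zeta\le0$ because $(0,1)\in N$. This gives the first part.

Let $v=(\theta,\psi(\theta))$ be in the relative interior of $\hat\tau_0$. The cones $C,C'$ agree near $v$, so their faces through $v$ correspond, with equal spans. Corresponding faces both meet $\hat S$ in $\hat S\cap\operatorname{span}\hat\tau$.

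Now let a stratum $\rho\not\subseteq S$ meet $\tau$. By Lemma 3, it is larger than the stratum of $\theta$. Hence the segments from $\theta$ to points of $\tau\cap\rho$ lie, except for $\theta$, in $\tau\cap\rho$. Whether $\tau$ meets $\rho$, and the span of $\tau\cap\rho$, are therefore determined near $\theta$. □

We identify corresponding faces and say that they *persist*.

Next, we reduce the dimension. Let $\rho\ne\sigma_0$ be a maximal stratum of $S'$, and let $N'$ be a shield for $S'$. Let $\tau\subseteq\rho\cup\{0\}$ be a nonzero face, and let $v$ be in the relative interior of $\hat\tau$. Put
$$\varphi^\tau=z_0+\sum_{i\ge1:\,z_i(v)>0}z_i+\sum_{i\ge1:\,z_i(v)=0}(z_i)_+ .$$
By Lemma 3, this is a function on $V^\tau=V/\operatorname{span}\hat\tau$, whose dual is $\hat\tau^\perp$. Using the normal of a cell containing $\tau$ as last coordinate, we write $V^\tau=\Theta^\tau\times\mathbb R$, where $\Theta^\tau=\Theta/\operatorname{span}\tau$. The strata of $\Theta^\tau$ are the images of the strata $\sigma\ge\rho$. The least one, $\sigma_0^\tau$, is the image of $\rho$. Let $N^\tau$ be the image of $N'$.

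**Lemma 5** *In this situation:*

1. *$\varphi^\tau$ is an adapted residual, and its faces are the images of the faces $\tau'\supseteq\tau$. For $\sigma\ge\rho$, the image of $\tau'\cap\sigma$ is the intersection of the images.*
2. *The image of $\tau'$ meets $\sigma_0^\tau\setminus\{0\}$ if and only if $\tau'\cap S'\ne\tau$.*
3. *$N^\tau$ is a shield for $\sigma_0^\tau$. A form negative on $N^\tau\setminus\{0\}$ is, as a form on $V$, zero on $\hat\tau$ and negative on $N'\setminus\hat\tau$. Cutting by such forms commutes with passing from $\varphi$ to $\varphi^\tau$.*

*Proof* Since $\varphi^\tau=\varphi$ near $v$, the set $\{\varphi^\tau\le0\}$ is the tangent cone of $C$ at $v$, divided by its lineality space. Adding a large multiple of $v$ moves any point into a given conical neighborhood of $v$ without changing its image. Incidences among faces, strata and chambers in the quotient are therefore those near $v$. This proves Assertion 1. Assertion 2 follows because $\tau'\cap S'=\tau'\cap\operatorname{cl}\rho$.

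The image of a point of $N'$ satisfies $\varphi^\tau=0$ exactly when the point lies in $\hat X_j\cap\hat S'$ for some $j\in\operatorname{St}(\tau)$. Thus $N^\tau$ is a shield. The rest follows from $C\cap\operatorname{span}\hat\tau=\hat\tau$ and the formula for $\varphi^\tau$. □

#### 3.1.2 Properties of exponential sums

Let $\mathcal A$ be the algebra of finite formal sums $\sum c_ze^z$, where $c_z\in\mathbb Q$, the exponents $z$ are forms on $V$, and $e^ze^{z'}=e^{z+z'}$. Let $\mathcal R\subset\mathcal A$ consist of the sums whose exponents are forms on $\Theta$. Substituting $\psi_j$ for $\alpha$ defines a homomorphism $\pi_j:\mathcal A\to\mathcal R$. A family $(h_j)$ in $\mathcal R$ is *ambient at* a face $\tau$ if there is $E\in\mathcal A$ with $h_j=\pi_jE$ for all $j\in\operatorname{St}(\tau)$.

Let $\mathfrak m$ be the ideal of $\mathcal R$ generated by all $e^\ell-1$, and put
$$\lambda_r(\ell)=\sum_{i=1}^{r-1}\frac{(-1)^{i-1}}{i}(e^\ell-1)^i,\qquad \operatorname{lin}\Big(\sum c_\ell e^\ell\Big)=\sum c_\ell\,\ell .$$
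Being a truncated logarithm, $\lambda_r$ is additive modulo $\mathfrak m^r$. The map $\operatorname{lin}$ vanishes on $\mathfrak m^2$, and $\operatorname{lin}\lambda_2(\ell)=\ell$.

Formal exponentials and their logarithms are familiar from the polytope algebra of McMullen (1989). The products in the next proof, and identity (5) below, follow the Boolean-sum idea of Gordon (1971).

**Lemma 6** *Let $P_j\in\mathcal R$ be given for every cell. Suppose that each nonzero face $\tau$ has some $E_\tau\in\mathcal A$ such that, for $j\in\operatorname{St}(\tau)$, all exponents of $P_j-\pi_jE_\tau$ vanish on $\tau$. Then there is a linear combination $G$ of positive parts of forms such that $G(\theta,\psi(\theta))=(\operatorname{lin}P_j)(\theta)$ for all $j$ and all $\theta\in X_j$.*

*Proof* Put $E_{\{0\}}=0$. For a nonempty set $W$ of cells, let $\tau_W=\bigcap_{k\in W}X_k$. For a positive integer $t$, define
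$$\chi_W^\pm=\prod_{k\in W}e^{\pm tu_k}\prod_{k\notin W}(1-e^{\pm tu_k}),\qquad E^\pm=\sum_{W\ne\emptyset}\chi_W^\pm E_{\tau_W}.$$
The sum of $\chi_W^\pm$ over all $W$, including $\emptyset$, is 1. Moreover, $\pi_j\chi_W^\pm=0$ when $j\notin W$. Hence
$$P_j-\pi_jE^\pm=\sum_{W\ni j}(\pi_j\chi_W^\pm)(P_j-\pi_jE_{\tau_W}).$$
Each exponent on the right is $\ell\pm t\sum_{k\in W'}(\psi_j-\psi_k)$, where $W'\supseteq W$ and $\ell$ vanishes on $\tau_W$. At a generator of the cone $X_j$, the sum is nonnegative. If it is zero, the generator lies in $\tau_W$, where $\ell$ vanishes too. So, for large $t$, all exponents of $P_j-\pi_jE^+$ are nonnegative on $X_j$, and all those of $P_j-\pi_jE^-$ are nonpositive there.

Let $\mu_+$ and $\mu_-$ be the linear maps sending $e^z$ to $\max\{z,0\}$ and $\min\{z,0\}$, respectively. Put $G=\mu_+(E^-)+\mu_-(E^+)$. On $X_j$,
$$G(\cdot,\psi(\cdot))=\mu_+(\pi_jE^-)+\mu_-(\pi_jE^+)=\mu_+(P_j)+\mu_-(P_j)=\operatorname{lin}P_j.\qquad\square$$

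We now describe the data that will supply the $P_j$. Forms $\ell_\sigma$ on $\Theta$, one for each stratum, are *compatible* if $\ell_\rho=\ell_\sigma$ on $\sigma$ whenever $\sigma\le\rho$. Given such forms, put $f_j=\ell_\kappa$, where $\kappa$ is the largest stratum meeting $X_j$.

A *system of order $r$ over $S$* assigns an element $P_j^\sigma\in\mathcal R$ to every cell $X_j$ meeting $S\setminus\{0\}$ and every stratum $\sigma$ meeting $X_j$, subject to three conditions:

- **(S1)** $P_j^\sigma\equiv\lambda_r(f_j-\ell_\sigma)\pmod{\mathfrak m^r}$.
- **(S2)** All exponents of $P_j^\sigma$ vanish on $X_j\cap\sigma$.
- **(S3)** If a face $\tau$ meets $S\setminus\{0\}$ and the strata $\sigma,\sigma'$, then $(P_j^\sigma-P_j^{\sigma'})_j$ is ambient at $\tau$.

Note that every face meets $\sigma_0$, at the origin. A system of order $r$ also has every smaller order. A system over $\Theta$ is called *complete*. If $\Theta=\{0\}$, we agree that the complete system assigns 0 to the only cell. By Lemma 4, the three conditions keep their meaning at persistent faces.

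**Lemma 7** *In the situation of Lemma 5, consider only cells and faces containing $\tau$, and strata $\sigma\ge\rho$. Elements $P_j^\sigma$ satisfy (S1)–(S3) at given cells and faces if and only if they do so at the images, for $\varphi^\tau$ and the forms $\ell_\sigma-\ell_\rho$.*

*Proof* If $X_j$ meets $\sigma$, then $\tau\subseteq\operatorname{cl}(X_j\cap\sigma)$. Hence (S2) makes the exponents forms on $\Theta^\tau$, and the two versions of (S2) agree by Lemma 5.

A linear retraction onto the forms vanishing on $\tau$ induces a retraction of algebras that respects the powers of $\mathfrak m$. Thus the two versions of (S1) agree.

For (S3), delete from $E$ the terms whose exponents do not vanish on $\hat\tau$. For $j\in\operatorname{St}(\tau)$, this deletes from $\pi_jE$ exactly the terms whose exponents do not vanish on $\tau$. By (S2), it leaves the family in question unchanged. The converse is immediate. □

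### 3.2 The construction

Algorithm 1 shows the order in which the residual is cut. The cuts are specified in the proof of Theorem 8. The set $\mathcal L$ records subspaces that the normals of new cells must avoid.

**Algorithm 1** Refine$(\varphi,N,\mathcal L)$

1. $S\leftarrow\sigma_0$.
2. For each stratum $\rho\ne\sigma_0$, in order of nondecreasing dimension:
   - (a) cut $\varphi$ by sufficiently many generic forms that are negative on $N\setminus\{0\}$;
   - (b) set $S\leftarrow S\cup\rho$ and $N\leftarrow\operatorname{cone}(N\cup\hat S)$;
   - (c) for each nonzero face $\tau\subseteq\rho\cup\{0\}$, in order of nonincreasing dimension, cut $\varphi$ by the forms added by Refine$(\varphi^\tau,N^\tau,\mathcal L^\tau)$.
3. Return $\varphi$.

**Theorem 8** *Let $\varphi$ be adapted, let $N$ be a shield for $\sigma_0$, and let $\mathcal L$ be a finite set of proper subspaces of $V^*$. There is a cut $\varphi'$, by forms negative on $N\setminus\{0\}$, with the following properties.*

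1. *If a cell of $\varphi'$ meets $\sigma_0$ only at the origin, its normal lies in no member of $\mathcal L$.*
2. *For every $r$ there is $r'\ge r$ such that, for all compatible forms, every system of order $r'$ over $\sigma_0$ extends to a complete system of order $r$ for $\varphi'$.*

*Proof* We use induction on $\dim\Theta$. For $\Theta=\{0\}$ there is nothing to do. Otherwise, we add the strata one at a time.

Suppose that $\varphi$ is the current residual, $N$ is a shield for $S$, and $S'=S\cup\rho$ is closed, with $\rho\not\subseteq S$. A cell or face meeting $\rho$ is called *old* if it meets $S\setminus\{0\}$, and *new* otherwise. We will cut by forms negative on $N\setminus\{0\}$ so that:

- the normals of the new cells lie in no member of $\mathcal L$;
- for each $r$, every system over $S$ of sufficiently large order extends to a system of order $r$ over $S'$.

This suffices. Indeed, we then enlarge $N$ by Lemma 3, and all faces meeting $S'\setminus\{0\}$ persist in the later stages. The cuts will depend neither on $r$ nor on the forms $\ell_\sigma$, so the required orders can be chosen backwards from the last stage.

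*Step 1: making the new faces small.* Let $H\not\ni0$ be an affine hyperplane meeting every ray of $C$, and put $K=C\cap H$. Let $B$ be the union of the sets $\hat\tau\cap H$ over the faces with $\tau\cap S=\{0\}$. This set is compact and disjoint from $N$.

Inside $H$, choose a compact strictly convex set $N_0$, disjoint from $B$, with $N\cap H$ in its interior. Choose also a bounded open set $U\supseteq B$ whose closure misses $N_0$. For each old cell, put
$$B_j=(\hat X_j\cap\hat S'\cap H)\setminus(U\cup\operatorname{int}N_0).$$
These are finitely many compact sets. Hence there is $\eta>0$ such that any of them that meet one set of diameter at most $\eta$ have a common point. Such a point lies over $\rho$ and outside $B$, so the smallest face containing it is old. Therefore,
$$\text{old cells whose sets }B_j\text{ meet one set of diameter}\le\eta\text{ share an old face.} \tag{2}$$

Put $\varepsilon=2^{-D}\eta$. Choose finitely many forms $\zeta_\nu$, all negative on $N_0$, such that:

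(i) at every point of $\operatorname{cl}U$, some $\zeta_\nu$ is positive;

(ii) if $v,v'\in K$, $\|v-v'\|\ge\varepsilon$ and the segment $[v,v']$ misses $\operatorname{int}N_0$, then $\zeta_\nu(v)\zeta_\nu(v')<0$ for some $\nu$.

Both conditions are obtained by strict separation and compactness. For (ii), observe that one of $v,v'$ lies outside the convex hull of $N_0$ and the other. Otherwise, $[v,v']$ would lie in $N_0$, and its midpoint would be interior.

Let $\mathcal G$ be the finite set of sums of $z_0$ and a subset of the other forms of $\varphi$. For a set $I$ of indices $\nu$, write $\zeta_I=\sum_{\nu\in I}\zeta_\nu$. All conditions so far are open, so we may also require:

(iii) $g+\zeta_I$ lies in no member of $\mathcal L$, for $g\in\mathcal G$ and $I\ne\emptyset$;

(iv) if $I_1,\dots,I_D$ have linearly independent incidence vectors and $g_1,\dots,g_D\in\mathcal G$, then the forms $g_i+\zeta_{I_i}$ span $V^*$.

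These requirements exclude finitely many proper algebraic sets. In (iv), this holds because the map $(\zeta_\nu)\mapsto(\zeta_{I_1},\dots,\zeta_{I_D})$ is onto.

Let $\varphi_1=\varphi+\sum_\nu(\zeta_\nu)_+$. List its nonzero faces contained in $\rho\cup\{0\}$ as $\tau_1,\tau_2,\dots$, in order of nonincreasing dimension. Let $I(i)$ be the set of those $\nu$ with $\zeta_\nu\ge0$ on $\hat\tau_i$.

The set $I(i)$ is nonempty. Otherwise, all $\zeta_\nu$ would be negative at a relative interior point $v\in H$ of $\hat\tau_i$. Then $\varphi_1=\varphi$ near $v$, so $\hat\tau_i$ would have the same span as a lifted face of $\varphi$ through $v$. By (i), $v\notin B$, so that face would contain a nonzero point of $\hat S$. This point would lie in $\{\varphi_1\le0\}\cap\operatorname{span}\hat\tau_i=\hat\tau_i$, a contradiction.

By Lemma 3, $\hat\tau_i\cap H$ is contained in
$$K_{I(i)}=\{v\in K:\ \zeta_\nu(v)\ge0\text{ for }\nu\in I(i),\ \ \zeta_\nu(v)\le0\text{ otherwise}\}.$$
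This convex set misses $N_0$, so (ii) bounds its diameter. Also, on $\hat\tau_i$ the function $\varphi_1=0$ equals $z_0$ plus the sum of its other forms that are nonnegative there. We obtain
$$\operatorname{diam}K_{I(i)}\le\varepsilon,\qquad g_i+\zeta_{I(i)}\in\hat\tau_i^\perp\ \text{ for some }g_i\in\mathcal G. \tag{3}$$
In particular, by (iii), no member of $\mathcal L$ contains $\hat\tau_i^\perp$.

*Step 2: constructing $P_j^\sigma$ for $\sigma\ge\rho$.* Let $N'=\operatorname{cone}(N\cup\hat S')$, where the lift is taken for $\varphi_1$. We say that a cell or face $\tau'$ has *type $i$* if $\tau'\cap S'=\tau_i$. By Lemma 3, each new cell or face has a type. Apart from $\sigma_0$, it meets only strata $\sigma\ge\rho$.

We process $\tau=\tau_1,\tau_2,\dots$ in turn. For $\tau=\tau_i$, consider the subspaces $L$ that either belong to $\mathcal L$ or are spanned by normals of some cells of types less than $i$. Let $\mathcal L^\tau$ consist of the spaces $L\cap\hat\tau^\perp$ with $L\not\supseteq\hat\tau^\perp$. Apply the induction hypothesis to the localization at $\tau$ of the current residual, with $N^\tau$ and $\mathcal L^\tau$. Cut the current residual by the resulting forms.

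By Lemma 5, these forms vanish on $\hat\tau$ and are negative on $N'\setminus\hat\tau\supseteq N\setminus\{0\}$. Thus the faces in $S'$ do not change. No earlier member of the list is contained in $\tau$. Hence the faces of types less than $i$ persist, as do those meeting $S\setminus\{0\}$.

The cells and faces whose images meet $\sigma_0^\tau\setminus\{0\}$ are old or have type less than $i$. By Lemma 7, the elements $P_j^\sigma$, $\sigma\ge\rho$, already defined on them form a system over $\sigma_0^\tau$. Extending this system defines $P_j^\sigma$, $\sigma\ge\rho$, on the cells of type $i$. It also gives (S3) for these strata at the faces of type $i$.

After the last face has been processed, we have all the required elements except $P_j^{\sigma_0}$ on the new cells. They have any prescribed order, provided that the initial order was large enough. The normals of the new cells lie in no member of $\mathcal L$. There are no more cuts in this stage, and from now on cells refer to the resulting residual.

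**Claim 9** *Let $Y$ be either one of the sets $\tau_i\setminus\{0\}$, or a connected union of sets $X_j\cap\rho$ over new cells whose normals do not span $V^*$. Then the old cells meeting $Y$, if there are any, share an old face.*

*Proof* We first show that $\hat Y\cap H$ has diameter at most $\eta$. In the first case, this follows from (3).

In the second case, let $L$ be the span of the normals. Choose one of the cells for each type that occurs, and examine their normals in order of type. At most $D-1$ of them lie outside the span of their predecessors. For each remaining type $i$, the choice of $\mathcal L^{\tau_i}$ forces that span to contain $\hat\tau_i^\perp$. Hence $g_i+\zeta_{I(i)}\in L$.

By (iv), the incidence vectors of these sets $I(i)$ span a space of dimension at most $D-1$. Such a space contains at most $2^{D-1}$ zero-one vectors. The connected set $\hat Y\cap H$ is therefore covered by at most $D-1+2^{D-1}\le2^D$ of the sets $K_{I(i)}$. Its diameter is at most $2^D\varepsilon=\eta$.

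Now let $v\in\hat Y\cap H$ lie over an old cell $j$. Cuts only increase $\psi$, and $\psi_j$ was a piece of $\psi$ before Step 1. Hence $v$ lay in that lifted cell before Step 1, and no added form is positive at $v$. By (i), $v\notin U$. Moreover, $v\notin N_0$ because it lies in some $K_{I(i)}$. Thus $v\in B_j$, and (2) applies. □

*Step 3: constructing $P_j^{\sigma_0}$.* Let $\mathcal J$ be the set of cells meeting $\rho$, and let $\mathcal O\subseteq\mathcal J$ be the set of old cells. Call a family $(h_j)_{j\in\mathcal O}$ *admissible* if it is ambient at every old face. An *extension* of it is a family on $\mathcal J$ that agrees with it on $\mathcal O$ and is ambient at every face meeting $\rho$.

**Claim 10** *For every $r$ there is $r_1\ge r$ such that every admissible family with entries in $\mathfrak m^{r_1}$ has an extension with entries in $\mathfrak m^r$.*

*Proof* The algebra $\mathcal A$ acts on families through the maps $\pi_j$. For every $W\subseteq\mathcal J$ whose normals do not span $V^*$, put
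$$c_W=\prod_{k\in\mathcal J\setminus W}(e^{u_k}-1).$$
Then $\pi_kc_W=0$ for $k\in\mathcal J\setminus W$.

We first show that $c_Wh$ has an extension for every admissible $h$. Join two new cells of $W$ if they share a point of $\rho$. For each connected component $\Gamma$ of this graph, Claim 9 gives $E_\Gamma\in\mathcal A$ with $h_k=\pi_kE_\Gamma$ for all old cells $k$ meeting $\bigcup_{j\in\Gamma}X_j\cap\rho$. Assign $\pi_j(c_WE_\Gamma)$ to each $j\in\Gamma$, and assign 0 to the new cells outside $W$.

Let $\tau$ be a face meeting $\rho$. If $\operatorname{St}(\tau)$ contains new cells of $W$, they all lie in one component $\Gamma$, and the family is given by $c_WE_\Gamma$ on all of $\operatorname{St}(\tau)$. Otherwise, take $E$ with $h_k=\pi_kE$ for the old cells of $\operatorname{St}(\tau)$. It exists by admissibility if $\tau$ is old, and by the first case of Claim 9 if $\tau$ is new. The family is then given by $c_WE$ on $\operatorname{St}(\tau)$. So we have an extension.

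Next, choose a full lattice $\Lambda_0$ of forms on $\Theta$ containing all $\psi_j$, and put $\Lambda=\Lambda_0\oplus\mathbb Z\alpha$. Let $\mathcal A_\Lambda$ and $\mathcal R_\Lambda$ be the Laurent polynomial rings with exponents in $\Lambda$ and $\Lambda_0$, respectively. Let $\mathfrak c\subseteq\mathcal A_\Lambda$ be the ideal generated by the $c_W$.

Suppose that a character $\xi:\Lambda\to\mathbb C^\times$ is a zero of $\mathfrak c$. The normals of $W=\{k\in\mathcal J:\xi(u_k)=1\}$ must span $V^*$, since otherwise $c_W$ would be a generator not vanishing at $\xi$. Thus $\xi$ is trivial on one of finitely many sublattices of finite index. Choose a positive integer $m$ such that they all contain $m\Lambda$. Let $\mathfrak n\subset\mathcal A_\Lambda$ be generated by the elements $e^z-1$, $z\in m\Lambda$. By Hilbert's Nullstellensatz, $\mathfrak n^s\subseteq\mathfrak c$ for some $s$.

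The $\mathcal A_\Lambda$-module $\mathcal F=\mathcal R_\Lambda^{\mathcal O}$ is finitely generated. Let $\mathcal M\subseteq\mathcal F$ be the submodule of families that are given by an element of $\mathcal A_\Lambda$ at each old face. Since $\mathcal A_\Lambda$ is Noetherian, the Artin–Rees lemma [see Atiyah and Macdonald (1969), Chap. 10] gives $s'$ such that $\mathcal M\cap\mathfrak n^{i+s'}\mathcal F\subseteq\mathfrak n^i\mathcal M$ for all $i\ge0$. With $r_1=r+s+s'$, we get
$$\mathcal M\cap\mathfrak n^{r_1}\mathcal F\subseteq\mathfrak n^r\mathfrak c\,\mathcal M. \tag{4}$$
By the first part of the proof, every family on the right has an extension with entries in $\mathfrak m^r$.

Finally, let $h$ be admissible with entries in $\mathfrak m^{r_1}$. Only finitely many rational forms are needed to express these two properties. For a sufficiently divisible positive integer $t$, the automorphism $e^z\mapsto e^{tz}$ therefore sends $h$ into the left side of (4). This automorphism commutes with all $\pi_j$ and preserves $\mathfrak m$. Extending the image of $h$ and applying the inverse automorphism proves the claim. □

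To finish the stage, perform Step 2 so that its output has order $r_1$. Put $\lambda=\lambda_{r_1}(\ell_\rho-\ell_{\sigma_0})$ and
$$h_j=P_j^{\sigma_0}-P_j^\rho-\lambda,\qquad j\in\mathcal O.$$
By (S1) and (S3), this family is admissible and has entries in $\mathfrak m^{r_1}$. Extend it by Claim 10, and set $P_j^{\sigma_0}=P_j^\rho+\lambda+h_j$ on the new cells.

Condition (S1) holds with order $r$. Condition (S2) holds because a new cell meets $\sigma_0$ only at the origin. At a new face, $P^{\sigma_0}-P^\rho$ is ambient by construction, and $P^\rho-P^\sigma$ is ambient by Step 2 for every other stratum $\sigma$ meeting it. This gives (S3) and completes the proof of Theorem 8. □

We can now prove the main result.

**Theorem 11** *Let $\Omega\subseteq\mathbb R^p$ be a convex polyhedron, and let $f:\Omega\to\mathbb R^q$ be continuous and piecewise affine.*

1. *For some $n$ and $a\in\{-1,1\}^n$, the cone $\{x\in\mathbb R^n_+:a^Tx=0\}$ represents $f$.*
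2. *If $\Omega$ is bounded, then, for some integers $n$ and $k$, the capped simplex $\{x\in[0,1]^n:\sum_ix_i=k\}$ represents $f$.*

*Proof* Passing to the affine hull, we may assume that $\Omega$ has nonempty interior. On such a domain, a continuous piecewise affine function is a maximum of minima of its affine pieces [see Ovchinnikov (2002)]. Let $T:\mathbb R^p\to\Theta=\mathbb R^M$ list all pieces of all components of $f$. Then $f=F\circ T$, where each component of $F$ is a maximum of minima of coordinates. It suffices to prove Assertion 1 for $F$.

Take the strata defined by the forms $\theta_i$ and $\theta_i-\theta_j$, so that $\sigma_0=\{0\}$. On the closure of each stratum $\sigma$, a given component of $F$ equals a coordinate $\ell_\sigma$. We take $\ell_{\sigma_0}=0$. These forms are compatible.

Choose a rational point in each nonzero stratum. The maximal chains of strata generate simplicial cones that cover $\Theta$, and each cone meets only the strata of its chain. Let $w_1,w_2,\dots$ be forms defining the facets of these cones. Then $-\alpha+\sum_i|w_i|$ is an adapted residual, and the ray through $(0,1)$ is a shield for $\sigma_0$. Let $\varphi$ be its cut given by Theorem 8, with $\mathcal L=\emptyset$.

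For each component of $F$, the empty system over $\sigma_0$ extends to a complete system of order 2. Put $P_j=P_j^{\sigma_0}$, so that $\operatorname{lin}P_j=f_j$. If $\sigma$ is the largest stratum meeting a nonzero face $\tau$, then $\tau\cap\sigma$ is dense in $\tau$. Thus (S2) and (S3) give the hypothesis of Lemma 6. Consequently, on the same level set $\Sigma$, every component of $F$ is a linear combination of positive parts of forms.

It remains to turn these positive parts into the variables of $(P)$. For every form $z$ and rational $t>0$,
$$z_+=\sum_{W\ne\emptyset}(-1)^{|W|+1}\Big(z-t\sum_{j\in W}u_j\Big)_+\quad\text{on }\Sigma, \tag{5}$$
where $W$ ranges over sets of cells. Indeed, some $u_j$ vanishes at each point of $\Sigma$, so the terms of the full alternating sum cancel in pairs. If $z$ is vertical, each term on the right is $\pm t|W|(\ell-\alpha)_+$ for a form $\ell$ on $\Theta$. Hence all components of $F$ are, on $\Sigma$, combinations of the functions $(\ell-\alpha)_+$ and $(\alpha-\ell)_+$, with $\ell$ in a finite set $\mathcal Z$.

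Apply (5), with $t$ small, also to the vertical terms of $\varphi$. We obtain
$$c(\ell_0-\alpha)+\sum_is_i(\ell_i-\alpha)_+=0\quad\text{on }\Sigma,$$
with rational coefficients and $c>\sum_{s_i<0}|s_i|$. We now use the identity
$$(\ell-\alpha)_+-(\alpha-\ell)_+-(\ell-\alpha)=0 \tag{6}$$
three times:

- Replace each term with $s_i<0$ by $s_i(\alpha-\ell_i)_++s_i(\ell_i-\alpha)$.
- Add a small positive rational multiple of (6) for each $\ell\in\mathcal Z$.
- The linear terms now sum to $c'(\ell'-\alpha)$, with $c'>0$. Replace this by $c'(\ell'-\alpha)_+-c'(\alpha-\ell')_+$.

Every term $(\ell-\alpha)_+$ now has a positive coefficient, and every term $(\alpha-\ell)_+$ has a negative one. Clearing denominators and repeating terms gives
$$\sum_{i=1}^na_i\big(\overline x_i(\theta)-\psi(\theta)a_i\big)_+=0\qquad\text{for all }\theta\in\Theta,$$
where $a_i=\pm1$ and the $\overline x_i$ are forms. By Lemma 1, with $d_i=+\infty$, these positive parts are the coordinates of the projection of $\overline x(\theta)$ on $\{x\ge0:a^Tx=0\}$. They include $(\ell-\psi)_+$ and $(\psi-\ell)_+$ for every $\ell\in\mathcal Z$. Thus $F$ is a linear function of the projection, which proves Assertion 1.

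If $\Omega$ is bounded, scale $\overline x$ so that all coordinates of the projection are at most 1 on $T(\Omega)$. The bounds $x_i\le1$ can then be imposed without changing it. The isometry that replaces $x_i$ by $1-x_i$ whenever $a_i=-1$ maps the feasible set onto the capped simplex with $k=|\{i:a_i=-1\}|$. This proves Assertion 2. □

By Lemma 2, the number of hyperplanes in Theorem 11 is optimal for every $p\ge2$.

## 4 An example

The function of Lemma 2 has a representation much smaller than the one produced by Algorithm 1. Take
$$a=(1,-1,1,-1),\qquad b=0,\qquad d_i=+\infty,\qquad \overline x=(2y_1,\ 3y_2-4y_1,\ 0,\ 0).$$
Here $x_3-x_4=-\alpha$, so the constraint reads $\alpha=x_1-x_2$. Lemma 1 gives the following solution.

| Region | $\alpha$ | $x_1$ | $x_2$ |
|---|---|---|---|
| $y_1\ge0,\ y_1\ge y_2$ | $y_1$ | $y_1$ | $0$ |
| $y_2\ge0,\ y_2\ge y_1$ | $2y_1-y_2$ | $y_2$ | $2y_2-2y_1$ |
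| $y_2\le0,\ 3y_2\ge4y_1$ | $2y_1-\frac32y_2$ | $0$ | $\frac32y_2-2y_1$ |
| $y_1\le0,\ 3y_2\le4y_1$ | $0$ | $0$ | $0$ |

Thus $x_1=\max\{0,y_1,y_2\}$. The multiplier also bends along a fourth ray, on the line $3y_2=4y_1$, but the output does not. The general construction likewise gives $\psi$ many cells whose boundaries are invisible in $f$.

## 5 Application

Consider a strictly convex quadratic program whose linear objective term and right-hand side depend affinely on a parameter. Its solution is continuous and piecewise affine on the polyhedron of feasible parameters [see Bemporad et al. (2002)]. Theorem 11 therefore has the following consequence.

**Corollary 12** *On every polytope of feasible parameters, the solution map of such a program is represented by a capped simplex. In particular, on any polytope of input points, a capped simplex represents the projection on any given nonempty polyhedron.*

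For instance, take the cart-centering problem considered by Santiago et al. (2019), with a fixed horizon and with the initial position and velocity as parameters. It has two terminal equations and bounds on the forces. One may add bounds on the position and velocity at every time step. The whole minimum-energy sequence of forces is still an affine image of one projection on a hyperplane and a box, simultaneously for all feasible initial states.

This is a structural statement and not a faster algorithm, since the dimension of that box may be enormous.

## 6 Concluding remarks and future work

We showed that a box cut by one hyperplane represents every continuous piecewise affine map on a polytope, while a box alone does not. Further hyperplanes can reduce the dimension of a representation, but they do not enlarge the class of maps.

The construction is recursive and uses compactness and the Artin–Rees lemma, so it gives no useful estimate of $n$. It remains open how the least dimension depends on the number of hyperplanes allowed.

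Santiago et al. (2019) suggest studying two restrictions: positive hyperplane coefficients, and the absence of upper bounds. By Theorem 11, neither restriction alone reduces the class of maps represented on polytopes. We do not know what happens when both are imposed, as in the projection on the standard simplex.

## References

Amos B, Kolter JZ (2017) OptNet: differentiable optimization as a layer in neural networks. ICML 2017. arXiv:1703.00443

Arora R, Basu A, Mianjy P, Mukherjee A (2018) Understanding deep neural networks with rectified linear units. ICLR 2018

Atiyah MF, Macdonald IG (1969) Introduction to commutative algebra. Addison-Wesley, Reading

Bemporad A, Morari M, Dua V, Pistikopoulos EN (2002) The explicit linear quadratic regulator for constrained systems. Automatica 38(1):3–20

Brucker P (1984) An $O(n)$ algorithm for quadratic knapsack problems. Oper Res Lett 3(3):163–166

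Brunck F, Hertrich C, Ruess K, Stade J, Yehudayoff A (2026) Two ReLU layers is all you need. arXiv:2610.28587

Gordon WJ (1971) Blending-function methods of bivariate and multivariate interpolation and approximation. SIAM J Numer Anal 8(1):158–177

Hempel AB, Goulart PJ, Lygeros J (2013) Every continuous piecewise affine function can be obtained by solving a parametric linear program. European Control Conference 2013

Hempel AB, Goulart PJ, Lygeros J (2015) Inverse parametric optimization with an application to hybrid system control. IEEE Trans Autom Control 60(4):1064–1069

Maculan N, Santiago CP, Macambira EM, Jardim MHC (2003) An $O(n)$ algorithm for projecting a vector on the intersection of a hyperplane and a box in $\mathbb R^n$. J Optim Theory Appl 117(3):553–574

McMullen P (1989) The polytope algebra. Adv Math 78(1):76–130

Megiddo N, Tamir A (1993) Linear time algorithms for some separable quadratic programming problems. Oper Res Lett 13(4):203–211

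Mukherjee A, Basu A (2017) Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073

Ovchinnikov S (2002) Max-min representation of piecewise linear functions. Beitr Algebra Geom 43(1):297–302

Rueß K, Averkov G, Brunck F, Grillo M, Hertrich C, Loho G, Stade J, Stargalla M, Sun M, Winter M (2026) Shallower ReLU network representations via exact linear algebra. arXiv:2607.21651

Santiago CP, Monteiro SA, Inácio H, Maculan N, Jardim MH (2019) An efficient algorithm for the projection of a point on the intersection of two hyperplanes and a box in $\mathbb R^n$. EURO J Comput Optim 7(2):177–207

Zimmermann JP (2026) Two hidden layer suffice: the caterpillar net. arXiv:2610.26795
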